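# Exact Preprocessing for Degenerate Semidefinite Programs with Small Complementarity Defect

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** semidefinite programming, facial reduction, strict complementarity, central path, arithmetic complexity.

**AMS subject classifications:** 90C22, 90C51, 90C60, 14P10

**Abstract**

This paper gives exact preprocessing, in polynomially many arithmetic operations, for semidefinite programs whose auxiliary problem is strictly complementary, with an exponentially small margin allowed, up to a bounded number of eigenvalues.

Suppose that a primal-dual pair of order $n$ has the central point $(I,I)$ and an optimal pair $(Z^*,X^*)$ for which at most $g$ eigenvalues of $Z^*+X^*$ lie below $\gamma\le1$. We reduce the duality gap by the factor $2^{-2^p}$ in $n^{O(1+g^2)}\,p\,(p+\log(1/\gamma))$ operations. Neither uniqueness nor nondegeneracy is assumed, and no other condition number enters. The method follows the central path, and its predictor is a power of the quotient of two Cholesky factors.

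For rational data whose auxiliary problem satisfies this hypothesis, the method decides the feasibility status exactly, finds the exact dimension of the minimal face, and computes that face to doubly exponential accuracy. The cost is polynomial when $g$ is fixed and $\log(1/\gamma)$ is polynomial in the input length. All counts refer to exact arithmetic at unit cost.

## 1 Introduction

Our goal is to decide exactly whether a semidefinite program, SDP, fails the Slater constraint qualification or only nearly fails it, and to find the minimal face in the first case. We study the pair

$$\text{(P)}\qquad v_P:=\sup_y\{b^Ty:\ \mathcal A^*y\preceq C\},\tag{1.1}$$

$$\text{(D)}\qquad v_D:=\inf_X\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\tag{1.2}$$

where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear and onto.

Facial reduction [8] restores strict feasibility by restricting (P) to its minimal face. Cheung, Schurr and Wolkowicz [9] implement one reduction step through a strictly feasible auxiliary problem and prove that this step is backward stable. They show that one step suffices precisely when the auxiliary problem is strictly complementary. They also identify the remaining obstacle: the auxiliary problem has to be solved to high accuracy.

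For an exact answer the required accuracy is extreme. With rational data of bit length $\ell$, the general lower bound for a nonzero optimal value or eigenvalue has the form $2^{-2^{\mathrm{poly}(\ell)}}$. A method whose cost is proportional to $\log(1/\varepsilon)$ needs exponentially many operations to reach this level, even if arithmetic is exact and has unit cost. Real algebraic methods depend on $\log\log(1/\varepsilon)$ instead [22], but they are exponential in the dimension. The standard bound for exact SDP feasibility is $n^{O(\min\{m,n^2\})}$ [21]; see also [14]. Superlinear convergence is known under strict complementarity [15], and more recently without it [5, 16]. These results are local, and they do not bound the work done before the fast rate sets in by a polynomial.

We show that the exponential cost can be confined to the eigenvalues on which strict complementarity (nearly) fails. Let $g$ be the number of eigenvalues of $Z^*+X^*$ below $\gamma$, for some optimal pair. The results are as follows.

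1. From the central point $(I,I)$, the gap can be reduced by $2^{-2^p}$ in $n^{O(1+g^2)}p(p+\log(1/\gamma))$ arithmetic operations, for arbitrary real data (Corollary 4.3).
2. Let (P) be rational, and let $g,\gamma$ refer to its auxiliary problem. Then $n^{O(g^2)}(\ell+p+\log(1/\gamma))^{O(1)}$ operations decide whether (P) is strictly feasible, feasible but not strictly, weakly infeasible, or strongly infeasible. If (P) is feasible, they also give the dimension of the minimal face, and the face to accuracy $2^{-2^p}$ (Theorem 4.5).
3. The same algorithm competes with every polygonal path in a wide neighbourhood of the central path. Its cost exceeds the number of segments by a factor polynomial in $n$, $p$ and the logarithm of the width (Corollary 4.3).

The algorithm needs neither $g$ nor $\gamma$ as input, and $m$ and $n$ are unrestricted. The one-step case of [9] corresponds to $g=0$. Larger $g$ allows up to $g+1$ reduction steps. We do not obtain a polynomial bound for all SDPs, and we do not bound the bit length of intermediate numbers by a polynomial.

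### 1.1 Outline

Section 1.2 fixes notation and states the results that we quote. Section 2 compares exact path following for linear and semidefinite programs. Section 3 contains the theory. If the central path stays near an algebraic curve of low degree, then the scaled constraint subspace is almost constant outside a few short intervals (Theorem 3.6). A small defect provides such a curve (Theorem 3.7). Section 4 turns these facts into an algorithm and applies it to facial reduction. Section 5 gives two families of instances, which show that straight steps are exponentially slower and that the case $g=0$ is already hard in the bit model. Section 6 concludes.

### 1.2 Preliminary definitions

Throughout, $n\ge2$, and $O(\cdot)$ hides absolute constants. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm of a matrix or of a linear map on $\mathbb S^n$. For $V\succ0$, set $\|Y\|_V^2:=\operatorname{trace}(V^{-1}YV^{-1}Y)$. The *Cholesky factor* of $V$ is the lower triangular $R$ with positive diagonal and $RR^T=V$. An *arithmetic operation* is an exact addition, subtraction, multiplication, division or comparison.

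We describe a primal-dual pair by two affine spaces

$$\mathcal Z=Z^0+M,\qquad \mathcal X=X^0+M^\perp,$$

where the subspace $M\subseteq\mathbb S^n$ is given by a basis. For (1.1)–(1.2), $M=\mathcal R(\mathcal A^*)$, and $\mathcal Z$ is the space of slacks. A pair $(Z,X)\in\mathcal Z\times\mathcal X$ is *feasible* if $Z,X\succeq0$. It is *optimal* if, in addition, $\langle Z,X\rangle=0$.

**Assumption 1.1.** *Both $\mathcal Z$ and $\mathcal X$ contain positive definite matrices.*

In Section 4.3 this assumption concerns the auxiliary problem only. It gives a unique central path $Z(\mu)\in\mathcal Z$, $X(\mu)=\mu Z(\mu)^{-1}\in\mathcal X$, which is positive definite and analytic for $\mu>0$.

**Definition 1.2.** *The pair has* defect at most $g$ at level $\gamma\in(0,1]$ *if, for some optimal pair $(Z^*,X^*)$, at most $g$ eigenvalues of $Z^*+X^*$ are less than $\gamma$.*

The *minimal face* of (P) is the smallest face of $\mathbb S^n_+$ containing all feasible slacks. We represent it by the orthogonal projector onto the range of a feasible slack of maximum rank. Problem (P) is *strongly infeasible* if some $X\succeq0$ has $\mathcal A(X)=0$ and $\langle C,X\rangle<0$. It is *weakly infeasible* if it is infeasible but not strongly so.

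We use three classical results.

- **Bézout's inequality** [13]. Define the degree of a complex algebraic set as the sum of the degrees of its irreducible components. The degree of an intersection is at most the product of the degrees. Taking the closure of an affine image does not increase the degree.
- **Schottky's theorem** [10, Chapter XII]. Let $f$ be holomorphic on a disc, omit the values $2$ and $3$, and have modulus at most $1$ at the center. Then $|f|$ is bounded by an absolute constant on the concentric disc of half the radius.
- **The separation bound** ([7, Theorem 14.16] and Cauchy's root bound). Let $\alpha\neq0$ be the unique real solution of a first-order formula with a bounded number of quantifier blocks. Suppose the number of variables, the number of polynomials and their degrees are at most $s$, and the coefficients are integers of at most $\tau$ bits. Then $\log_2(1/|\alpha|)\le\tau\,2^{s^{O(1)}}$.

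## 2 Framework for Exact Path Following

### 2.1 The case of linear programming, LP

A solvable LP has a strictly complementary solution. Once the gap is small relative to the positive components of that solution, a projection gives an exact optimum [27]. Layered least squares methods go further and cross each nearly straight part of the central path in one step [26]. Predictor-corrector steps also cross these parts quickly [17]. Allamigeon, Dadush, Loho, Natura and Végh [3] give an LP method that competes with every polygonal path in a wide neighbourhood. Their theorem is the closest precursor of Theorem 4.2. The degree of the central curve has been used to bound its total curvature [11].

### 2.2 The case of semidefinite programming, SDP

Two things change for SDP. First, the optimal face may be irrational, so there is no final projection. Second, when strict complementarity fails, eigenvalues can vanish like fractional powers of $\mu$ [6, 23]. See [19, 24] for the connection with error bounds and facial reduction. Near $\mu=0$ the fractional powers can be removed by reparametrization [16], as in the endgames of homotopy continuation [18]. A nearly degenerate problem, however, passes through several such regimes before it reaches the last one.

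We treat all regimes in the same way. Let $R$ be the Cholesky factor of $Z(\mu)$, and scale the problem by $R$. The central pair becomes $(I,I)$, and the only remaining datum is the subspace $R^{-1}MR^{-T}$. If one short step leaves this subspace almost unchanged, then the step is almost a symmetry of the problem. It can then be repeated $2^j$ times at the cost of $j$ matrix squarings.

## 3 Theory

### 3.1 Scaling and centering

The results of this subsection are standard in substance; see [20] for a related method with a single matrix iterate. For any feasible pair $(Z,X)$, the relation $\langle Z-Z(\mu),X-X(\mu)\rangle=0$ gives

$$\operatorname{trace}(Z(\mu)^{-1}Z)+\operatorname{trace}(X(\mu)^{-1}X)=n+\langle Z,X\rangle/\mu.\tag{3.1}$$

In particular, the central path is bounded for $\mu\le1$. It is semialgebraic, so it has a limit $(Z(0),X(0))$, which is optimal. By (3.1), every optimal pair satisfies

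$$Z^*\preceq nZ(\mu),\qquad X^*\preceq nX(\mu)\qquad(\mu\ge0).\tag{3.2}$$

Hence the limit has maximum rank on both sides.

For invertible $R$ and $\mu>0$, *scaling by $(R,\mu)$* means

$$Z\mapsto R^{-1}ZR^{-T},\qquad X\mapsto\mu^{-1}R^TXR.$$

The scaled affine spaces have directions $M_R:=R^{-1}MR^{-T}$ and $M_R^\perp$, so they meet in one point $E_{R,\mu}$. Let $\Pi_R$ be the orthogonal projector of $\mathbb S^n$ onto $M_R$.

For $V\succ0$, let $Z_V$ be the point of $\mathcal Z$ nearest to $V$ in $\|\cdot\|_V$. Let $X_V$ be the point of $\mathcal X$ nearest to $\mu V^{-1}$ in $\|\cdot\|_{\mu V^{-1}}$. Define the proximity and the Newton step by

$$\delta(V,\mu)^2:=\|Z_V-V\|_V^2+\|X_V-\mu V^{-1}\|_{\mu V^{-1}}^2,\qquad V^+:=Z_V+V-\mu^{-1}VX_VV.$$

Both $\delta^2$ and $V^+$ can be computed in $n^{O(1)}$ arithmetic operations.

**Lemma 3.1.** *Let $\delta=\delta(V,\mu)\le1/4$. Then:*

1. *$V^+\succ0$ and $\delta(V^+,\mu)\le\delta^2$.*
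2. *$(1-2\delta)V\preceq Z(\mu)\preceq(1+2\delta)V$.*
3. *$\delta(V,\lambda\mu)\le\delta/\lambda+(1/\lambda-1)\sqrt n$ for $0<\lambda\le1$.*
4. *The pair $(Z_V,X_V)$ is strictly feasible, with gap at most $2n\mu$.*

*Proof.* Scale by $(R,\mu)$, where $RR^T=V$. Then $Z_V$ becomes $I+e$ with $e\in M_R^\perp$, and $X_V$ becomes $I+e'$ with $e'\in M_R$. Here $\|e\|^2+\|e'\|^2=\delta^2$, which gives Item 4. Replacing $\mu$ by $\lambda\mu$ divides the scaled dual space by $\lambda$, which gives Item 3.

Put $f=e-e'$, so that $\|f\|=\delta$. The matrix $V^+$ becomes $I+f$, which lies in the scaled primal space, while $I-f$ lies in the scaled dual space. Therefore

$$\delta(V^+,\mu)\le\|(I+f)^{1/2}(I-f)(I+f)^{1/2}-I\|=\|f^2\|\le\delta^2.$$

Successive Newton steps change the iterate by factors between $1-\delta^{2^i}$ and $1+\delta^{2^i}$ in the Löwner order. They converge to a matrix of proximity zero, which is $Z(\mu)$. Multiplying the factors gives Item 2. □

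### 3.2 Algebraic models and the scaled subspace

Write $\mu=e^{-t}$, and use a dot for $d/dt$. Let $R(t)$ be the Cholesky factor of $Z(e^{-t})$, and put $\Pi(t):=\Pi_{R(t)}$.

**Definition 3.2.** *An $(r,\Delta,\kappa)$-*model *of the central path on $[\varepsilon,1]$ is a family of $r$ complex algebraic curves in $(\mu,V)$-space, each of degree at most $\Delta$ and possibly reducible, with the following property. For all but finitely many $\mu\in[\varepsilon,1]$, one of the curves has a real point $(\mu,V)$ with*

$$\kappa^{-1}V\preceq Z(\mu)\preceq\kappa V.\tag{3.3}$$

A model may be very coarse, since only $\log\kappa$ will enter the operation count. It is used only in the analysis. We first show that the problem scaled by a model controls the problem scaled by the true path.

**Lemma 3.3.** *Let $V(t)\succ0$ be smooth near $t_0$ and satisfy (3.3) at $t_0$. Let $Q(t)$ be its Cholesky factor, and put $\tilde\Pi=\Pi_{Q(t)}$ and $\tilde E=E_{Q(t),e^{-t}}$. Then, at $t_0$,*

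$$\|\tilde E\|\le2\sqrt n\,\kappa,\qquad \|\dot\Pi\|_2\le(n\kappa)^{O(1)}\big(\|\dot{\tilde\Pi}\|_2+\|\dot{\tilde E}\|\big).$$

*Proof.* Scaling by $(Q,\mu)$ sends the central pair to $(Y,Y^{-1})$, where $Y=Q^{-1}Z(\mu)Q^{-T}$. At $t_0$, the eigenvalues of $Y$ lie in $[\kappa^{-1},\kappa]$. We have

$$\tilde E=(\mathrm{Id}-\tilde\Pi)Y+\tilde\Pi(Y^{-1}),$$

which gives the first bound. Differentiation yields

$$(\mathrm{Id}-\tilde\Pi)\dot Y-\tilde\Pi(Y^{-1}\dot YY^{-1})=\dot{\tilde E}+\dot{\tilde\Pi}(Y-Y^{-1})=:S.$$

The two terms on the left are orthogonal, so each has norm at most $\|S\|$. Splitting the inner product along $\tilde\Pi$, we get

$$\kappa^{-2}\|\dot Y\|^2\le\langle\dot Y,Y^{-1}\dot YY^{-1}\rangle\le(\kappa^2+1)\|S\|\,\|\dot Y\|.$$

Thus $\|\dot Y\|\le2\kappa^4\|S\|$.

The matrix $F=Q^{-1}R$ is the Cholesky factor of $Y$. The matrix $F^{-1}\dot F$ is lower triangular, and its sum with its transpose is $F^{-1}\dot YF^{-T}$. Hence $\|F^{-1}\dot F\|\le\kappa\|\dot Y\|$.

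Take $A\in M_{R(t_0)}$ with $\|A\|=1$, and extend it by

$$A(t):=F(t)^{-1}\,\tilde\Pi(t)\big(F(t_0)AF(t_0)^T\big)\,F(t)^{-T}\in M_{R(t)}.$$

Differentiating $\Pi A=A$ at $t_0$ gives $\dot\Pi A=(\mathrm{Id}-\Pi)\dot A$. Consequently

$$\|\dot\Pi A\|\le\|\dot A\|\le2\|F^{-1}\dot F\|+\kappa^2\|\dot{\tilde\Pi}\|_2.$$

The map $\dot\Pi$ is self-adjoint and maps the range and the kernel of $\Pi$ into each other. Its norm is therefore attained on the range of $\Pi$, and the result follows. □

Next we show that an algebraic function of moderate size is almost constant in the variable $t$, except near a few points. The bound does not depend on the coefficients of its equation.

**Lemma 3.4.** *Let $\Phi(\mu,z)$ be a nonzero complex polynomial of degree at most $d$. There is a set $\mathcal E\subset\mathbb R$ of at most $5d^2$ points with the following property. Suppose that $f$ is analytic near $t_0\in\mathbb R$, that $\Phi(e^{-t},f(t))=0$, and that $|f(t_0)|\le1$. If $16d\le\rho\le\operatorname{dist}(t_0,\mathcal E)$, then*

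$$|\dot f(t_0)|\le O(1)\,e^{-\rho/(4d)}.$$

*Proof.* We need only consider nonconstant $f$. We may therefore remove from $\Phi$ all repeated factors and all factors that involve only one variable. The following polynomials in $\mu$ are then nonzero: the leading coefficient of $\Phi$ in $z$, its discriminant in $z$, $\Phi(\mu,2)$ and $\Phi(\mu,3)$. Let $\mathcal E$ consist of the numbers $-\log|\mu|$, where $\mu$ runs over their nonzero complex roots.

On the strip $|\operatorname{Re}t-t_0|<\rho$, the polynomial $\Phi(e^{-t},\cdot)$ has constant degree and simple roots. The strip is simply connected, so these roots form at most $d$ holomorphic functions. One of them continues $f$. Translation by $2\pi i$ permutes them, so $f$ has period $2\pi iq$ for some integer $1\le q\le d$.

Since $f$ omits $2$ and $3$, Schottky's theorem gives $|f|\le c$ for $|t-t_0|\le\rho/2$, with $c$ absolute. This disc contains the rectangle $|\operatorname{Re}t-t_0|\le\rho/4$, $|\operatorname{Im}t|\le\pi q$. By periodicity, $|f|\le c$ on the whole strip $|\operatorname{Re}t-t_0|\le\rho/4$. Cauchy's estimates for the Laurent expansion in $e^{(t-t_0)/q}$ now give

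$$f(t)=\sum_{j\in\mathbb Z}a_je^{j(t-t_0)/q},\qquad|a_j|\le c\,e^{-|j|\rho/(4q)}.$$

Differentiation removes the constant term. Since $\rho/(4q)\ge4$, we obtain

$$|\dot f(t_0)|\le2c\sum_{j\ge1}je^{-j\rho/(4q)}\le3c\,e^{-\rho/(4d)}.\qquad\square$$

**Lemma 3.5.** *Let $Q$ be the Cholesky factor of $V\succ0$. In the standard orthonormal basis of $\mathbb S^n$, the square of each entry of $\Pi_Q$ and of $E_{Q,\mu}$ is a quotient of polynomials in $(\mu,V)$ of degree $n^{O(1)}$. The denominator does not vanish for $\mu>0$, $V\succ0$.*

*Proof.* Write $V=U\Lambda U^T$, with $U$ unit lower triangular and $\Lambda$ diagonal, so that $Q=U\Lambda^{1/2}$. The entries of $U^{\pm1}$ and $\Lambda^{\pm1}$ are rational in $V$ of degree $n^{O(1)}$. The product of the leading principal minors is a common denominator.

Let $A_1,A_2,\dots$ be a basis of $M$. Put

$$\tilde A_a=\Lambda^{-1/2}U^{-1}A_aU^{-T}\Lambda^{-1/2},\qquad\Gamma_{ab}=\operatorname{trace}(V^{-1}A_aV^{-1}A_b).$$

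Then $\Gamma\succ0$ has order at most $n^2$, and $\Pi_Q(Y)=\sum_{a,b}(\Gamma^{-1})_{ab}\langle\tilde A_b,Y\rangle\tilde A_a$. By Cramer's rule, the $(ij,kl)$ entry of $\Pi_Q$ is $(\Lambda_i\Lambda_j\Lambda_k\Lambda_l)^{-1/2}$ times a rational function of the required kind. Moreover,

$$E_{Q,\mu}=(\mathrm{Id}-\Pi_Q)(Q^{-1}Z^0Q^{-T})+\mu^{-1}\Pi_Q(Q^TX^0Q).$$

Its $ij$ entry is therefore $(\Lambda_i\Lambda_j)^{-1/2}$ times such a function. □

**Theorem 3.6.** *Suppose that the central path has an $(r,\Delta,\kappa)$-model on $[\varepsilon,1]$. Then there are a number $d\le(n\Delta)^{O(1)}$ and a set $\mathcal E\ni0$ of at most $r(n\Delta)^{O(1)}$ real numbers such that*

$$\|\dot\Pi(t)\|_2\le(n\kappa)^{O(1)}e^{-\operatorname{dist}(t,\mathcal E)/(4d)}\tag{3.4}$$

*whenever $0\le t\le\log(1/\varepsilon)$ and $\operatorname{dist}(t,\mathcal E)>16d$.*

*Proof.* Replace each curve by its union $\mathcal C$ with its complex conjugate. This at most doubles the degree. Exclude the finitely many values of $\mu$ at which $\mathcal C$ has a singular point or a tangent along which $\mu$ is constant. Near every remaining real point, $\mathcal C$ is the graph of an analytic function $V(\mu)$. By invariance under conjugation, $V(\mu)$ is real for real $\mu$.

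Let $f$ be an entry of $\Pi_Q$ or $E_{Q,\mu}$, divided by $2\sqrt n\,\kappa$. Write $f^2=u/v$ as in Lemma 3.5, and consider

$$\{(\mu,V,z):\ (\mu,V)\in\mathcal C,\ v(\mu,V)z^2=u(\mu,V)\}.$$

The components on which $v$ does not vanish identically are curves. By Bézout's inequality their total degree is at most some $d\le(n\Delta)^{O(1)}$. Their projection to the $(\mu,z)$-plane lies in the zero set of a nonzero polynomial of degree at most $d$.

Apply Lemma 3.4 to this polynomial, for each of the $r$ curves and each of the $O(n^4)$ entries. Let $\mathcal E$ be the union of the resulting sets with $\{0\}$.

For all but finitely many $t$, some branch $V$ satisfies (3.3) at $t$. Lemma 3.3 gives $|f(t)|\le1$ for every entry on that branch. Lemma 3.4 bounds all the derivatives $\dot f(t)$, and Lemma 3.3 then gives (3.4). The excluded values of $t$ follow by continuity of $\dot\Pi$. □

### 3.3 Reduction to the defect block

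The central path itself may have exponential degree. We now construct a model whose degree is exponential only in the defect. On the eigenspaces where $Z^*$ or $X^*$ is large, the optimal pair supplies positivity. These blocks can then be eliminated by linear least squares, and only $O(g^2)$ unknowns remain.

**Theorem 3.7.** *Suppose that the pair has defect at most $g$ at level $\gamma$, and that $\gamma I\preceq Z(1)\preceq\gamma^{-1}I$. Then, for every $\varepsilon\in(0,1)$, the central path has a $(1,\Delta,\kappa)$-model on $[\varepsilon,1]$ with*

$$\Delta=n^{O(g^2)},\qquad\kappa=(n/\gamma)^{O(1)}.$$

*Proof.* Scale by $(Z(1)^{1/2},1)$. The ordered eigenvalues of $Z^*$ and $X^*$ decrease by at most the factor $\gamma$, and models are carried to models. After replacing $\gamma$ by $\gamma^2$, we may thus assume that $Z(1)=X(1)=I$.

Write $A\lesssim A'$ for $A\preceq(n/\gamma)^{O(1)}A'$. Write $A\asymp A'$ if this holds in both directions.

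Let $B$ be the sum of the eigenspaces of $Z^*$ with eigenvalues at least $\gamma$. Define $N$ in the same way from $X^*$. Since $Z^*X^*=0$, there is an orthogonal decomposition

$$\mathbb R^n=B\oplus T\oplus N,\qquad\dim T\le g.$$

Both optimal matrices are block diagonal for it. Also, $Z^*$ vanishes on $N$ and $X^*$ vanishes on $B$. For $0<\mu\le1$ and positive definite $W,\bar W$ on $T$, put

$$V:=I_B\oplus W\oplus\mu I_N,\qquad\bar V:=\mu I_B\oplus\bar W\oplus I_N.$$

*Step 1: the central path has this form.* We claim that

$$Z(\mu)\asymp V,\quad X(\mu)\asymp\bar V\qquad\text{for }W=Z(\mu)_{TT},\ \bar W=X(\mu)_{TT}.\tag{3.5}$$

Write $Z=Z(\mu)$. Identity (3.1) at parameter $1$ gives $Z,X(\mu)\preceq2nI$, and hence $Z\succeq\mu I/(2n)$. Identity (3.1) for the optimal pair gives $\langle Z,X^*\rangle\le n\mu$, and hence $Z_{NN}\preceq(n\mu/\gamma)I_N$. A positive semidefinite matrix with three diagonal blocks is at most three times its block diagonal part. Thus $Z\lesssim V$.

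Conversely, let $v=v_B+v_T+v_N$. By (3.2) and the lower bound on $Z$,

$$\|v_B\|^2\le(n/\gamma)\,v^TZv,\qquad\mu\|v_N\|^2\le2n\,v^TZv.$$

Hence $v_B^TZv_B$ and $v_N^TZv_N$ are both at most $(2n^2/\gamma)v^TZv$. The triangle inequality for the norm defined by $Z$ gives $v_T^TZv_T\le(18n^2/\gamma)v^TZv$. Thus $V\lesssim Z$. The argument for $X(\mu)$ is symmetric.

*Step 2: a test in few variables.* Set

$$Z^\natural=(1-\mu)Z^*+\mu I\in\mathcal Z,\qquad X^\natural=(1-\mu)X^*+\mu I\in\mathcal X.$$

For a constant $a\ge2$, define

$$\begin{aligned}\Psi(\mu,W,\bar W):={}&\|Z^\natural\|_V^2+\min_{Y\in\mathcal Z}\big(\|Y\|_V^2+4a\|Y_{TT}-W\|_W^2\big)\\&+\|X^\natural\|_{\bar V}^2+\min_{\bar Y\in\mathcal X}\big(\|\bar Y\|_{\bar V}^2+4a\|\bar Y_{TT}-\bar W\|_{\bar W}^2\big)\\&+\mu^{-1}\operatorname{trace}(W\bar W)+\mu\operatorname{trace}(W^{-1}\bar W^{-1}).\end{aligned}$$

At the blocks in (3.5), take $Y=Z(\mu)$ and $\bar Y=X(\mu)$. The terms containing $a$ vanish. Moreover, $Z^\natural\preceq3nZ(\mu)$, $X^\natural\preceq3nX(\mu)$, and $\bar W\asymp\mu W^{-1}$. So $\Psi\le a_0$ there, where $a_0=(n/\gamma)^{O(1)}$ is independent of $a$ and $\mu$. Fix $a:=a_0+2$.

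We claim that, for arbitrary $W,\bar W\succ0$,

$$\Psi(\mu,W,\bar W)\le a\quad\Longrightarrow\quad Z(\mu)\asymp V,\ \ X(\mu)\asymp\bar V.\tag{3.6}$$

Let $Y$ attain the first minimum. Then $\hat Y=V^{-1/2}YV^{-1/2}$ has norm at most $\sqrt a$, and $\hat Y_{TT}\succeq\frac12I_T$. For $v_1\in B\oplus N$ and $v_2\in T$,

$$\begin{aligned}(v_1+v_2)^T\hat Y(v_1+v_2)&\ge\tfrac12\|v_2\|^2-2\sqrt a\,\|v_1\|\|v_2\|-\sqrt a\,\|v_1\|^2\\&\ge\tfrac14\|v_2\|^2-5a\|v_1\|^2.\end{aligned}$$

On the other hand, $V^{-1/2}Z^\natural V^{-1/2}\succeq\gamma(I_B\oplus0\oplus I_N)$. With $\tau=\gamma/(20a)$, the matrix $Z:=(1-\tau)Z^\natural+\tau Y\in\mathcal Z$ therefore satisfies

$$(\tau/4)V\preceq Z\preceq\sqrt a\,V.$$

In the same way we obtain $X\in\mathcal X$ with $(\tau/4)\bar V\preceq X\preceq\sqrt a\,\bar V$. This pair is feasible, and

$$\langle Z,X\rangle\le a\langle V,\bar V\rangle\le a(n+a)\mu.$$

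By (3.1), $V\lesssim Z(\mu)$ and $\bar V\lesssim X(\mu)$. The last term of $\Psi$ gives $\mu V^{-1}\preceq a\bar V\lesssim\mu Z(\mu)^{-1}$. Hence $Z(\mu)\lesssim V$, and likewise $X(\mu)\lesssim\bar V$. This proves (3.6).

*Step 3: the curve.* If $T=\{0\}$, the line $\mu\mapsto I_B\oplus\mu I_N$ is a model by (3.5). Otherwise write $x=(W,\bar W)\in\mathbb R^k$, where $k\le g(g+1)$.

Each minimum in $\Psi$ is that of a strictly convex quadratic in at most $n^2$ variables. Its coefficients are rational in $(\mu,x)$, of degree $O(n)$, with common denominator $(\mu\det W\det\bar W)^2$. By Cramer's rule, $\Psi$ is rational of degree $n^{O(1)}$. Its denominator does not vanish for $\mu>0$ and $W,\bar W\succ0$.

By (3.6), the sets $K_\mu=\{x:\Psi(\mu,x)\le a\}$ are compact subsets of $\{W,\bar W\succ0\}$, and they are uniformly bounded for $0<\mu\le1$. By Sard's theorem, the map $(\mu,x)\mapsto\nabla_x\Psi$ has a regular value $w$ so small that $|\langle w,x\rangle|<1$ on every $K_\mu$.

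Let $x_\mu$ minimize $\Psi(\mu,x)-\langle w,x\rangle$ over $K_\mu$. Comparison with the blocks in (3.5) gives $\Psi(\mu,x_\mu)<a_0+2=a$. Thus $x_\mu$ is an interior point, and

$$\nabla_x\Psi(\mu,x_\mu)=w.\tag{3.7}$$

Clearing denominators turns (3.7) into $k$ polynomial equations of degree $n^{O(1)}$ in $k+1$ unknowns. Their Jacobian has rank $k$ at $(\mu,x_\mu)$. Hence this point lies on a one-dimensional component of their complex zero set. By Bézout's inequality, these components have total degree $n^{O(k)}$.

Take the closure of their image under the affine map $(\mu,x)\mapsto(\mu,V)$. Discard its isolated points, which affect finitely many $\mu$. By (3.6), the result is the required model. □

## 4 Facial Reduction

### 4.1 Extrapolation of Cholesky factors

Fix an integer $p\ge1$, and put

$$\varepsilon=2^{-2^p},\qquad\nu=\lceil\sqrt n\rceil,\qquad\lambda=\Big(1+\frac1{16\nu}\Big)^{-1},\qquad h=\log(1/\lambda).$$

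Let $J$ be the least power of two with $J\ge16\nu2^p$. Then $\lambda^J\le\varepsilon$. We say that $V$ is *$\zeta$-close* to $Z$ if $(1-\zeta)Z\preceq V\preceq(1+\zeta)Z$.

**Lemma 4.1.** *There is an absolute integer constant $c_1\ge2$ with the following property. Let $\mu=e^{-t}$ and $0\le\zeta\le1/(16n)$. Let $K$ be lower triangular with positive diagonal. Suppose that $V_0$ is $\zeta$-close to $Z(\mu)$ and that $KV_0K^T$ is $\zeta$-close to $Z(\lambda\mu)$. Then, for every integer $j\ge1$,*

$$\delta\big(K^jV_0(K^j)^T,\lambda^j\mu\big)\le c_1^j\,n\,(\eta+\zeta),\qquad\eta:=\|\Pi(t+h)-\Pi(t)\|_2.$$

*Proof.* Scale by $(R(t),\mu)$. Let $M_0$ and $M_1$ be the ranges of $\Pi(t)$ and $\Pi(t+h)$. The scaled affine spaces are $I+M_0$ and $I+M_0^\perp$. With $G=R(t)^{-1}R(t+h)$ and $H=\sqrt\lambda\,G^{-T}$, the definition of scaling gives

$$G(I+M_1)G^T=I+M_0,\qquad H(I+M_1^\perp)H^T=I+M_0^\perp.\tag{4.1}$$

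By Lemma 3.1, $\delta(Z(\mu),\lambda\mu)\le1/16$, and so $\frac78I\preceq GG^T\preceq\frac98I$. In particular, $G^{\pm1}$ and $H^{\pm1}$ have squared operator norm at most $2$.

For any $Y\in\mathbb S^n$, (4.1) implies

$$\operatorname{dist}(GYG^T,I+M_0)\le2\operatorname{dist}(Y,I+M_1)\le2\operatorname{dist}(Y,I+M_0)+2\eta\|Y-I\|.$$

Apply this to $Y_j=G^j(G^j)^T$, for which $\|Y_j-I\|\le2^j\sqrt n$. Apply the dual inequality to $H^j(H^j)^T=\lambda^jY_j^{-1}$. Induction gives

$$\operatorname{dist}(Y_j,I+M_0)\le j2^j\sqrt n\,\eta,\qquad\operatorname{dist}(\lambda^jY_j^{-1},I+M_0^\perp)\le j2^j\sqrt n\,\eta.\tag{4.2}$$

We now account for $\zeta$. Write the Cholesky factors of $V_0$ and $KV_0K^T$ as $R(t)F_0$ and $R(t+h)F_1$. Each $F=F_i$ is lower triangular with positive diagonal, and $\|FF^T-I\|_2\le\zeta$. Comparing lower triangular entries, and using $|s-1|\le|s-1/s|$ for $s>0$, gives

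$$\|F-I\|\le\|F-F^{-T}\|=\|(FF^T-I)F^{-T}\|\le\sqrt{2n}\,\zeta.$$

Uniqueness of the Cholesky factor gives $KR(t)F_0=R(t+h)F_1$. Hence the scaled trial point is $\tilde Y_j=\tilde G_j\tilde G_j^T$, where

$$\tilde G_j=F_0(F_0^{-1}GF_1)^j.$$

This product has $3j+1$ factors. Each factor and its inverse has operator norm at most $2$. Replacing the factors $F_i^{\pm1}$ by $I$ one at a time, we obtain

$$\|\tilde Y_j^{\pm1}\|_2\le2^{O(j)},\qquad\|\tilde Y_j^{\pm1}-Y_j^{\pm1}\|\le2^{O(j)}n\zeta.\tag{4.3}$$

By definition, the proximity of the trial point is at most

$$\|\tilde Y_j^{-1}\|_2\operatorname{dist}(\tilde Y_j,I+M_0)+\lambda^{-j}\|\tilde Y_j\|_2\operatorname{dist}(\lambda^j\tilde Y_j^{-1},I+M_0^\perp).$$

The claim follows from (4.2) and (4.3). □

From now on, $\zeta:=c_1^{-J}/(16n)$.

---

**Algorithm 4.1: Path following by repeated squaring**

**Input:** $\mathcal Z$, $\mathcal X$, $p$, and $V\succ0$ with $\delta(V,1)\le1/8$.

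Set $\mu\leftarrow1$. **While** $\mu>\varepsilon$:

1. By Newton steps from $V$, find $V_0$ with $\delta(V_0,\mu)\le\zeta/16$. By Newton steps from $V_0$, find $V_1$ with $\delta(V_1,\lambda\mu)\le\zeta/16$.
2. Factor $V_i=U_i\Lambda_iU_i^T$, with $U_i$ unit lower triangular and $\Lambda_i$ diagonal. Compute a diagonal $\Sigma$ that approximates $(\Lambda_1\Lambda_0^{-1})^{1/2}$ to relative error $\zeta/16$. Set $K=U_1\Sigma U_0^{-1}$.
3. Compute $K^j$ and $\lambda^j$ for $j=1,2,4,\dots,J$. Choose the largest of these $j$ with $\delta(K^jV_0(K^j)^T,\lambda^j\mu)\le1/8$.
4. Set $V\leftarrow K^jV_0(K^j)^T$ and $\mu\leftarrow\lambda^j\mu$.

**Output:** $V$, $\mu$, and the strictly feasible pair $(Z_V,X_V)$, whose gap is at most $2n\varepsilon$.

---

By Lemma 3.1, both Newton sequences start at proximity at most $1/4$ and need $O(\log J)$ steps. The pivots $\Lambda_i$ are monotone in the Löwner order, so the diagonal entries of $\Lambda_1\Lambda_0^{-1}$ lie in $[1/2,2]$. Their square roots are therefore approximated in $O(\log J)$ scalar Newton steps.

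Since $KV_0K^T=U_1\Sigma^2\Lambda_0U_1^T$, the hypotheses of Lemma 4.1 hold. A matrix that is $\zeta$-close to $Z(\lambda\mu)$ has proximity at most $3\sqrt n\,\zeta\le1/8$, so $j=1$ always passes the test. Thus the algorithm is well defined and stops after $O(\sqrt n\log(1/\varepsilon))$ iterations on every input. Each iteration costs $n^{O(1)}p$ arithmetic operations.

### 4.2 Number of operations

**Theorem 4.2.** *If the central path has an $(r,\Delta,\kappa)$-model on $[\varepsilon,1]$, then Algorithm 4.1 stops after at most $r(n\Delta)^{O(1)}(p+\log\kappa)$ iterations.*

*Proof.* Take $d$ and $\mathcal E$ from Theorem 3.6. Consider an iteration other than the last, starting at $\mu=e^{-t}$. Then $t+h<\log(1/\varepsilon)$, and $j=J$ fails the test. Put $\rho=\operatorname{dist}(t,\mathcal E)$. Since $0\in\mathcal E$, we have $\rho\le t\le2^p$.

Let $\rho_0=c_2d\log(n\kappa)$, with $c_2$ a sufficiently large absolute constant. Every iteration increases $t$ by at least $h$. Hence $O(|\mathcal E|\rho_0/h)$ iterations have $\rho<\rho_0$.

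Suppose that $\rho\ge\rho_0$. Integrating (3.4) over $[t,t+h]$ gives

$$\eta\le\frac1{16n}\,e^{-\rho/(8d)}.$$

By Lemma 4.1 and the choice of $\zeta$, every power of two $j\le\min\{J,\rho/(8d\log c_1)\}$ passes the test. Since $J$ fails, the iteration increases $t$ by at least $h\rho/(16d\log c_1)$.

For a fixed $e\in\mathcal E$ and integer $i$, it follows that $O(d/h)$ such iterations have $e$ as a nearest point and $2^i\le\rho<2^{i+1}$. There are $O(p)$ relevant values of $i$. The total number of iterations is therefore

$$O\big(|\mathcal E|\,(d/h)\,(p+\log(n\kappa))\big),$$

and $1/h=O(\sqrt n)$. □

**Corollary 4.3.** *Algorithm 4.1 satisfies each of the following bounds on its number of arithmetic operations.*

1. *If the defect is at most $g$ at level $\gamma$, and $\gamma I\preceq Z(1)\preceq\gamma^{-1}I$, the bound is*
$$n^{O(1+g^2)}\,p\,(p+\log(1/\gamma)).$$
2. *Suppose there is a polygonal path of strictly feasible pairs, with $r$ segments, on which $\mu=\langle Z,X\rangle/n$ takes every value in $[\varepsilon,1]$ and $\lambda_{\min}(ZX)\ge\mu/\kappa_0$. Then the bound is $r\,n^{O(1)}p\,(p+\log\kappa_0)$.*
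3. *With no further assumption, the bound is $n^{O(1+m)}p^2$, where $m=\dim M$.*

*Proof.* Item 1 combines Theorems 3.7 and 4.2.

For Item 2, the gap is affine along each segment, because primal and dual directions are orthogonal. Hence the points $(\mu,Z)$ lie on $r$ lines. By (3.1), $Z\preceq2nZ(\mu)$ and $\mu Z^{-1}/\kappa_0\preceq X\preceq2nX(\mu)$. These lines form an $(r,1,2n\kappa_0)$-model.

For Item 3, write $Z=Z^0+\sum_iy_iA_i$. The central path satisfies the $m$ equations

$$\mu\,\partial_{y_i}\det Z=\langle X^0,A_i\rangle\det Z,$$

which have degree at most $n$. On the path, their Jacobian in $y$ is a nonzero multiple of the Hessian of $-\log\det Z$, and so is nonsingular. Bézout's inequality gives a $(1,n^m,1)$-model. □

### 4.3 Exact answers for rational data

We first treat strictly feasible pairs.

**Theorem 4.4.** *Let $M$ be given by a rational basis, and let $Z^0,X^0\succ0$ be rational. Let $\varphi$ be a rational affine function on $\mathbb S^n\times\mathbb S^n$, and let $\ell$ be the total bit length. Suppose that the defect is at most $g$ at level $\gamma$. Then*

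$$n^{O(g^2)}\,(\ell+p+\log(1/\gamma))^{O(1)}\tag{4.4}$$

*arithmetic operations suffice to compute:*

1. *the exact ranks of $Z(0)$ and $X(0)$;*
2. *the exact sign of $\varphi(Z(0),X(0))$, possibly zero;*
3. *$Z(0)$, $X(0)$ and the orthogonal projectors onto their ranges, to error $2^{-2^p}$.*

*In particular, the optimal value can be compared exactly with a given rational number.*

*Proof.* By (3.1), the eigenvalues of $Z(1)$ lie between $2^{-\ell^{O(1)}}$ and $2^{\ell^{O(1)}}$. The matrix $Z(1)$ minimizes $\langle X^0,Z\rangle-\log\det Z$ on $\mathcal Z$, and this function is strongly convex, with modulus $2^{-\ell^{O(1)}}$, within such eigenvalue bounds. The ellipsoid method [12] therefore finds a rational $V$ with $\delta(V,1)\le1/8$ in polynomial time. Corollary 4.3(1) applies with $\min\{\gamma,2^{-\ell^{O(1)}}\}$ in place of $\gamma$.

The central path and its limit are defined by formulas of size $\ell^{O(1)}$ with a bounded number of quantifier blocks. The separation bound gives an integer $q=\ell^{O(1)}$ such that $\sigma:=2^{-2^q}$ bounds from below all nonzero eigenvalues of $Z(0)$ and $X(0)$. It also bounds $|\varphi(Z(0),X(0))|$ from below, if that number is nonzero.

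Put $\beta=2^{-2^{p+q+\ell+2}}$. Let $\mu_0$ be the largest number in $(0,1]$ such that $Z(\mu)$ and $X(\mu)$ are within $\beta^2/2$ of their limits for all $\mu\le\mu_0$. This number is defined by a formula of the same kind, with coefficients of $2^{p+\ell^{O(1)}}$ bits. Hence $\mu_0\ge2^{-2^{p'}}$ for some $p'=p+\ell^{O(1)}$.

Run Algorithm 4.1 with $p'$, and then take $p+\ell^{O(1)}$ further Newton steps. By Lemma 3.1, the positive definite matrices $\hat Z=V$ and $\hat X=\mu V^{-1}$ are then within $\beta^2$ of the limits. The error in $\varphi(\hat Z,\hat X)$ is less than $\sigma/2$, so comparison with $\pm\sigma/2$ gives the sign.

By the resolvent identity, $\hat Z(\hat Z+\beta I)^{-1}$ differs from $Z(0)(Z(0)+\beta I)^{-1}$ by at most $\beta$ in operator norm. The latter differs from the projector onto the range of $Z(0)$ by at most $\beta/\sigma$. This gives the projector to the required accuracy, and the nearest integer to the trace is the rank. The same applies to $\hat X$. The constants $\sigma$, $\beta$, $\varepsilon$ and $\zeta$ are all obtained by repeated squaring. □

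We now return to (P), with no feasibility assumption. Define

$$L:=\{(y_0C-\mathcal A^*y)\oplus y_0:\ y_0\in\mathbb R,\ y\in\mathbb R^m\}\subseteq\mathbb S^{n+1}.$$

The status of (P) is read from $L$ as follows.

- (P) is strictly feasible if and only if $L$ contains a positive definite matrix.
- (P) is feasible if and only if $L$ contains a positive semidefinite matrix with positive last diagonal entry.
- (P) is strongly infeasible if and only if $L^\perp$ contains such a matrix.

Write $I=I_L+I_\perp$, with $I_L\in L$ and $I_\perp\in L^\perp$. If either term is zero, then (P) is strictly feasible or strongly infeasible, and no computation is needed. Otherwise we use the following variant of the auxiliary problem of [9]:

$$\text{(AP)}\qquad\theta^*:=\min\{\theta:\ Y+\theta I_\perp\succeq0,\ Y\in L,\ \operatorname{trace}Y=\operatorname{trace}I_L\}.\tag{4.5}$$

Its affine spaces are $\mathcal Z=I+M$ and $\mathcal X=I+M^\perp$, where

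$$M=(L\cap\{I\}^\perp)\oplus\mathbb RI_\perp,\qquad M^\perp=(L^\perp\cap\{I\}^\perp)\oplus\mathbb RI_L.$$

Thus Assumption 1.1 always holds for (AP), and $Z(1)=X(1)=I$. As in [23], we read the minimal face from the limit of a single path.

**Theorem 4.5.** *Let (P) have rational data of bit length $\ell$, and suppose that (AP) has defect at most $g$ at level $\gamma$. Within the operation bound (4.4), one can decide whether (P) is strictly feasible, feasible but not strictly, weakly infeasible, or strongly infeasible. If (P) is feasible, one also obtains the exact rank of the projector that represents its minimal face, and that projector to error $2^{-2^p}$.*

*Proof.* Write $Z=Y+\theta I_\perp\in\mathcal Z$ and $X=\bar Y+\bar\theta I_L\in\mathcal X$, with $Y\in L$ and $\bar Y\in L^\perp$. Then

$$\langle Z,X\rangle=\theta\|I_\perp\|^2+\bar\theta\|I_L\|^2.$$

At an optimal pair, $\theta=\theta^*$, and $\bar\theta$ has the sign of $-\theta^*$. Since $\theta$ is a rational linear function of $Z$, Theorem 4.4 gives the sign of $\theta^*$.

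1. If $\theta^*<0$, a proper convex combination of $Z(0)$ and $I$ has $\theta=0$. It is a positive definite element of $L$, so (P) is strictly feasible and the projector is $I$.
2. If $\theta^*>0$, the same argument gives a positive definite element of $L^\perp$, so (P) is strongly infeasible.
3. If $\theta^*=0$, the optimal sets are the normalized nonzero elements of $L\cap\mathbb S^{n+1}_+$ and $L^\perp\cap\mathbb S^{n+1}_+$. Both are nonempty, so (P) is not strictly feasible. By (3.2), (P) is feasible exactly when the last diagonal entry of $Z(0)$ is positive. It is strongly infeasible exactly when that of $X(0)$ is positive. Otherwise it is weakly infeasible.

The two signs in the last case are given by Theorem 4.4. If (P) is feasible in that case, then $Z(0)$ is a positive multiple of $S\oplus1$, where $S$ is a feasible slack. By (3.2), $S$ has maximum rank. Theorem 4.4 gives its rank and the projector onto its range. □

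**Remark 4.6.** Suppose that (P) is feasible but not strictly feasible. A first reduction step with the certificate $X(0)$ leaves $n+1-\operatorname{rank}Z(0)-\operatorname{rank}X(0)\le g$ dimensions to remove. So at most $g+1$ steps are needed, and one step suffices exactly when the two ranks add up to $n+1$; compare [9, Theorem 3.26]. Theorem 4.5 finds the final face without performing these steps.

The problem PosSLP asks whether an integer, given by a circuit with operations $+,-,\times$ and input $1$, is positive. Deciding a problem on binary inputs with polynomially many arithmetic operations is equivalent to deciding it in polynomial time with a PosSLP oracle [4]. We therefore have the following.

**Corollary 4.7.** *Fix $g$ and a polynomial $\pi$. On instances that satisfy the respective defect hypothesis at level $2^{-\pi(\ell)}$, the exact questions in Theorems 4.4 and 4.5 can be answered in polynomial time with a PosSLP oracle.*

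## 5 Test Problem Descriptions

### 5.1 An instance where straight steps are slow

Minimize $y$ subject to

$$Z=\begin{bmatrix}1&0&x\\0&x&0\\x&0&y\end{bmatrix}\succeq0.$$

The central path is $x=\sqrt{\mu/2}$, $y=3\mu/2$. The optimal pair $Z^*=e_1e_1^T$, $X^*=e_3e_3^T$ shows that the defect is at most $1$ at level $1$. By Theorems 3.7 and 4.2, Algorithm 4.1 needs $O(p)$ iterations.

**Proposition 5.1.** *For this instance, every piecewise affine $V(\mu)$ that satisfies (3.3) on $[2^{-2^p},1]$ has at least $2^p/(4+8\log_2\kappa)$ pieces.*

*Proof.* Let $V$ be affine on $[a,b]$, and put $c=\sqrt{ab}$. Then

$$\kappa^{-1}\sqrt{c/2}\le V_{22}(c)\le V_{22}(a)+(c/b)V_{22}(b)\le2\kappa\sqrt{a/2}.$$

Hence $b/a\le16\kappa^8$. Multiplying over the pieces gives the result. □

### 5.2 Generating hard instances with defect zero

Tarasov and Vyalyi [25] encoded arithmetic circuits in SDPs by repeated squaring. The following variant of their idea controls the complementarity margin. It shows that the oracle cannot be removed from the sign problem of Theorem 4.4 unless PosSLP is solvable in polynomial time.

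**Proposition 5.2.** *PosSLP reduces in polynomial time to the sign problem in Theorem 4.4, restricted to instances with $g=0$ and $\gamma\ge2^{-O(\ell)}$. Hence the two problems are equivalent under polynomial-time Turing reductions.*

*Proof.* Call a linear form *small* if the absolute values of its coefficients sum to at most $1/2$. We first rewrite the circuit as

$$x_0^*=1,\qquad x_i^*=a_i(x_0^*,\dots,x_{i-1}^*)^2\quad(i=1,\dots,k),$$

with small rational forms $a_i$. Then $0\le x_i^*\le1$.

To do so, represent each gate as a quotient of the values of two small forms, with positive denominator. Start from $1=(x_0/2)/(x_0/2)$. The identity

$$uv=\Big(\frac{u+v}2\Big)^2-\Big(\frac{u-v}2\Big)^2$$

expresses a product of small forms as a difference of two new variables. The usual rules for fractions then give a numerator and a denominator with coefficient sums at most $4$. Dividing both by $8$ makes them small. The output has the sign of its numerator, which we take as $\varphi$.

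With $x_0=1$, consider

$$\min\Big\{\sum_{i=1}^k4^{-i}x_i:\ Z_i=\begin{bmatrix}1&a_i(x)\\a_i(x)&x_i\end{bmatrix}\succeq0,\ i=1,\dots,k\Big\}.$$

If $a_{ji}$ is the coefficient of $x_i$ in $a_j$, the dual equations are

$$(X_i)_{22}+2\sum_{j>i}a_{ji}(X_j)_{12}=4^{-i}.$$

The choices $x_i=1$ and $X_i=\operatorname{Diag}(1,4^{-i})$ give a rational strictly feasible pair.

Put $s_i=a_i(x^*)$, and define $u_k,\dots,u_1$ by

$$u_i=4^{-i}+2\sum_{j>i}a_{ji}s_ju_j.$$

Since $|2a_{ji}s_j|\le1/2$, backward induction gives $|u_i-4^{-i}|\le4^{-i}/3$. The blocks

$$Z_i^*=\begin{pmatrix}1\\s_i\end{pmatrix}\begin{pmatrix}1\\s_i\end{pmatrix}^T,\qquad X_i^*=u_i\begin{pmatrix}-s_i\\1\end{pmatrix}\begin{pmatrix}-s_i\\1\end{pmatrix}^T$$

form an optimal pair, and $Z^*+X^*\succeq\frac12\,4^{-k}I$. Complementarity with $X^*$ forces $a_i(x)=s_i$ and $x_i=s_i^2$ at every primal optimum. Thus $Z(0)=Z^*$, and the sign of $\varphi$ there answers the PosSLP instance. The reverse reduction is Corollary 4.7. □

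## 6 Conclusions and future work

The accuracy needed for exact facial reduction can be reached in polynomially many arithmetic operations when the auxiliary problem has bounded defect at a level $2^{-\mathrm{poly}(\ell)}$. Failure of nondegeneracy does not affect the bound. Only the small eigenvalues of $Z^*+X^*$ enter the exponent.

Strict complementarity holds generically [1], but the defect can be large. It equals $n-2$ for the worst case instance in [9, Section 5.1], and our defect bound is not polynomial there. We do not know whether $n^{O(g^2)}$ can be replaced by $f(g)\,n^{O(1)}$. The long central paths of [2] suggest that a polynomial bound for all SDPs would require leaving the central path.

Finally, we have counted exact operations and have not carried out a rounding error analysis or numerical tests. The behaviour of the Cholesky predictor in floating point arithmetic remains to be studied.
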